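# ONE NON-REALIZABLE SENTENCE: THE LIMITS OF INFERENCE IN POLYTREE LOGICAL CREDAL NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Logical Credal Network (LCN) on a directed polytree of binary atoms is an ordinary credal network when all its sentences are *family-realizable*, that is, when each bounds one row of a conditional table. For bounded in-degree, exact posterior bounds are then computable in polynomial time. We study what survives when $k$ other sentences are added.

For posterior queries, tractability fails at $k=1$. One upper bound on one marginal makes exact inference NP-hard on a binary Markov chain with a single observation. On polytrees of in-degree two, one marginal equality and two observations, whose joint probability may be exponentially small, make the upper probability NP-hard to approximate within any additive constant below $1/2$.

For atomic queries without evidence, we give an exact algorithm for polytrees of bounded in-degree that takes $2^{O(k)}$ times polynomial time. When the added sentences are marginal, its messages are unions of at most $2^k$ intervals, and this number is attained. Under the Exponential Time Hypothesis (ETH), the factor $2^{O(k)}$ cannot be reduced to $2^{o(k)}$.

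## 1 INTRODUCTION

Probabilistic knowledge rarely comes as a tidy collection of conditional tables. An expert may give a range for each step of a process, and also a range for how often its final outcome occurs. Credal networks (Cozman, 2000) accept only the first kind of statement. Logical Credal Networks (Qian et al., 2021; Marinescu et al., 2022) accept both.

Anonymous (2027) isolates this difference in the notion of a *family-realizable* sentence. That paper states that its Interval Belief Propagation (IBP) is exact when the structure is singly connected and every sentence is family-realizable. For binary polytrees, this class is tractable by the 2U algorithm (Fagiuoli & Zaffalon, 1998). The realistic instances in its main table, however, are not family-realizable. This raises the question of how many non-realizable sentences exact inference can tolerate.

**Contribution.** We answer this question for directed polytrees of binary atoms with bounded in-degree. Posterior inference cannot tolerate even one such sentence unless P = NP. Inference without evidence tolerates logarithmically many, and under ETH no more. The table summarizes the results, with $|\mathcal L|$ the input size. For $k=0$, every row is polynomial.

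| Query | With $k$ non-realizable sentences |
|---|---|
| One observation | NP-hard for $k=1$, on a directed path (Theorem 1) |
| Two observations | NP-hard to approximate for $k=1$ (Theorem 2) |
| One atom, no evidence | Time $2^{O(k)}\lvert\mathcal L\rvert^{O(1)}$ (Theorem 4), optimal under ETH (Theorem 5) |
| Query and evidence in a connected set of bounded size | Time $2^{O(k)}\lvert\mathcal L\rvert^{O(1)}$ (Corollary 1) |

The Appendix contains all proofs.

## 2 BACKGROUND

### 2.1 Logical Credal Networks

An LCN $\mathcal L$ has binary atoms and sentences $\ell\le P(\varphi\mid\psi)\le u$ with rational bounds, where $\psi$ may be the tautology $\top$. As in Anonymous (2027), a sentence is read in cleared form:
$$\ell\,P(\psi)\le P(\varphi\wedge\psi)\le u\,P(\psi).$$
The *structure* of $\mathcal L$ joins the atoms of each $\varphi$ by undirected edges and has arrows from the atoms of $\psi$ to those of $\varphi$.

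All structures below are directed and acyclic. The Markov condition of the LCN is then that of a Bayesian network (Cozman, 2023). A *model* is therefore a Bayesian network distribution on the structure that satisfies every sentence, and $\mathcal L$ is *consistent* if it has a model. The bounds $\underline P(a\mid\mathbf e)$ and $\overline P(a\mid\mathbf e)$ range over models with $P(\mathbf e)>0$.

### 2.2 Polytrees and Extra Sentences

**Definition 1 (polytree LCN).** *An LCN is a* polytree LCN *if all edges of its structure are directed and its underlying undirected graph, the* skeleton, *is a forest.*

Each $\varphi$ then has one atom, and we take it to be a literal. After complementing bounds, every sentence reads $\ell\le P(v\mid\psi)\le u$, with $\psi$ a formula over the parents $\mathrm{pa}(v)$.

**Definition 2 (row and extra sentences).** *A sentence on $v$ is a* row sentence *if exactly one configuration $\pi$ of $\mathrm{pa}(v)$ satisfies $\psi$. All other sentences are* extra, *and $k$ is their number. An extra sentence is* marginal *if $\psi=\top$.*

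Row sentences are the family-realizable sentences of Anonymous (2027, Definition 4). They confine each table entry $\theta_{v,\pi}=P(v\mid\pi)$ to an interval $[\ell_{v,\pi},u_{v,\pi}]$, which is $[0,1]$ by default. We assume these intervals are nonempty. A row sentence that would empty one is counted as extra.

Entries whose parent configuration has probability zero do not affect the distribution, so we may take all entries inside their intervals. A root is *vacuous* if its interval is $[0,1]$.

## 3 POSTERIOR INFERENCE WITH ONE EXTRA SENTENCE

Our first result needs no colliders, zero probabilities or rare evidence.

**Theorem 1 (hardness on a chain).** *Consider consistent LCNs whose structure is a directed path from $x$ to $y$, where $P(x)=1/2$, all row intervals lie in $[1/4,3/4]$, and the only extra sentence is $0\le P(y)\le 1/2$. Deciding whether $\overline P(y\mid x)\ge\eta$ for a given rational $\eta$ is NP-hard. Under ETH it cannot be done in time $2^{o(n)}|\mathcal L|^{O(1)}$, where $n$ is the number of atoms.*

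The idea is that the strongest correlation between $x$ and $y$ requires each step to be an extreme noisy copy or an extreme noisy negation. The extra sentence then asks these choices to balance a list of weights.

Theorem 1 also delimits the Credal Junction Tree method of Anonymous (2027, Theorem 6). On a path with the edges as clusters, its hypotheses H1–H3 hold and no independence constraint is needed. Under its hypothesis H4, that the query and evidence share a cluster, inference is a linear-fractional program. Without H4, the problem is NP-hard at treewidth one.

The gap in Theorem 1 is exponentially small. Colliders and a second observation make it almost as large as possible.

**Theorem 2 (inapproximability).** *Fix $0<\varepsilon<1/2$. Consider consistent polytree LCNs of in-degree two in which every bound is $0$, $1/2$ or $1$ and the only extra sentence is $P(y)=1/2$. For evidence $\mathbf e$ on two atoms, with positive probability in every model, it is NP-hard to distinguish*
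$$[\underline P(y\mid\mathbf e),\overline P(y\mid\mathbf e)]\subseteq[0,\varepsilon]\qquad\text{from}\qquad[\underline P(y\mid\mathbf e),\overline P(y\mid\mathbf e)]\supseteq[\varepsilon,1-\varepsilon].$$

These instances use deterministic rows, and their evidence can have exponentially small probability.

## 4 EXACT MARGINAL INFERENCE WITH $k$ EXTRA SENTENCES

### 4.1 Multi-Interval Propagation

Write $m_v=P(v)$, and for a configuration $\pi$ of $\mathrm{pa}(v)$ put
$$\omega_\pi=\prod_{x\in\mathrm{pa}(v)}m_x^{\pi_x}(1-m_x)^{1-\pi_x}.$$
Let $J_v\subseteq[0,1]$ be the interval allowed by the marginal extra sentences on $v$.

Let $R_v$ be the set of tuples $(m_v,m_{\mathrm{pa}(v)})$, with entries in $[0,1]$, for which some $\theta_\pi\in[\ell_{v,\pi},u_{v,\pi}]$ satisfy
$$m_v=\sum_\pi\omega_\pi\theta_\pi,\qquad \ell\sum_{\pi\models\psi}\omega_\pi\le\sum_{\pi\models\psi}\omega_\pi\theta_\pi\le u\sum_{\pi\models\psi}\omega_\pi. \tag{1}$$
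The inequalities are imposed for every non-marginal extra sentence $\ell\le P(v\mid\psi)\le u$ on $v$.

The *factor graph* joins each family $F_v=\{v\}\cup\mathrm{pa}(v)$ to its atoms. It is a forest. Multi-Interval Propagation (MIP) sends subsets of $[0,1]$ along its edges, from the leaves towards the query atom $a$:
$$M_{x\to F}=J_x\cap\bigcap_{F'\ni x,\;F'\ne F}M_{F'\to x}, \tag{2}$$
$$M_{F_v\to x}=\{m_x:\ (m_v,m_{\mathrm{pa}(v)})\in R_v,\ \ m_z\in M_{z\to F_v}\text{ for all }z\in F_v\setminus\{x\}\}. \tag{3}$$
The output is $J_a\cap\bigcap_{F\ni a}M_{F\to a}$. Other connected components are checked for consistency in the same way, and the output is empty if one of them fails.

**Example 1.** *Take the structure $q\to x\to z\leftarrow s$ with vacuous roots, $P(x\mid q)=1$, $P(x\mid\neg q)=1/2$ and $z=x\oplus s$. Add the extra sentence $P(z)=1$. Since $x$ and $s$ are independent, $M_{F_z\to x}=\{0,1\}$. Since $m_x=(1+m_q)/2$, the exact answer for $q$ is $[1,1]$. Replacing $\{0,1\}$ by the interval $[0,1]$ gives the answer $[0,1]$.*

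Qian et al. (2021, Section 3.3) state that their interval message passing is exact on polytrees with additional marginal sentences. On Example 1 it sends $[0,1]$ to $x$ and returns $[0,1]$ for $q$, so that statement fails.

**Theorem 3 (exactness).** *On any polytree LCN, MIP returns exactly the set of values of $P(a)$ over all models.*

Messages might in principle split at every edge, even when $k=1$. The next lemma prevents this.

**Lemma 1 (pull-back).** *Let $\mathcal G$ be a nonempty compact connected set of affine maps $[0,1]\to[0,1]$, and let $M$ be a union of $\kappa$ closed intervals. Then $\{t\in[0,1]: g(t)\in M\text{ for some }g\in\mathcal G\}$ is a union of at most $\max(\kappa,2)$ closed intervals.*

**Theorem 4 (complexity).** *Fix a bound on the in-degree. On polytree LCNs with $k$ extra sentences, MIP runs in time $2^{O(k)}|\mathcal L|^{O(1)}$ and returns the endpoints exactly, as real algebraic numbers. If all extra sentences are marginal, then every message and the output are unions of at most $2^k$ intervals with rational endpoints, and the time is $2^k|\mathcal L|^{O(1)}$.*

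**Corollary 1 (nearby evidence).** *Fix bounds on the in-degree and on $s$. If the query atom and the evidence atoms lie in a connected set of at most $s$ atoms of a polytree LCN, then exact posterior bounds are computable in time $2^{O(k)}|\mathcal L|^{O(1)}$.*

### 4.2 Matching Lower Bounds

**Theorem 5 (optimality).** *The following hold for consistent polytree LCNs of in-degree two, with only marginal extra sentences and no evidence.*

1. *For every $k\ge1$ there is an instance in which the marginal of some atom takes exactly $2^k$ values.*
2. *Let $k\ge2$. Suppose MIP enlarges each message to a union of fewer than $2^{k-1}$ intervals, by a deterministic rule that sees only that message. Then on some instance it returns $[0,1]$ although the exact answer is $[0,0]$.*
3. *Distinguishing the answer $[0,0]$ from $[0,1]$ is NP-hard. Under ETH it cannot be done in time $2^{o(k)}|\mathcal L|^{O(1)}$.*

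*If the skeleton may contain one cycle, distinguishing $[0,0]$ from $[0,1]$ is NP-hard already for $k=2$.*

## 5 RELATED WORK

Andersen & Hooker (1994) and Cozman et al. (2008) combine general probability assessments with a Markov condition through nonlinear programming. ARIEL (Marinescu et al., 2023) and IBP (Anonymous, 2027) instead pass one interval per state. Theorem 5 shows how much exact messages of this kind must grow.

Inference in credal polytrees is NP-hard with ternary variables (de Campos & Cozman, 2005), even in trees with a single ternary variable (Mauá et al., 2014). This is why we study binary atoms. For binary polytrees, de Campos & Cozman (2013) prove hardness with qualitative constraints between table rows and multiple observations. Theorem 1 uses a binary chain, separately specified rows, one further sentence and one observation.

Reductions from Partition are standard in this literature, and the averaging chain in Appendix D is the one used by Mauá et al. (2012) to merge utilities. Exactness of propagation on acyclic constraint networks goes back to Freuder (1982). Unions of intervals are used in numerical constraint propagation (Hyvönen, 1992; Faltings, 1994). Our addition is a bound on their number that depends on $k$ and the in-degree, but not on the size of the network.

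## 6 CONCLUSION

On binary polytrees, a single sentence outside the family-realizable class makes posterior inference NP-hard. Without evidence and with bounded in-degree, $k$ such sentences cost a factor $2^{O(k)}$, which is optimal under ETH. We leave open whether posterior bounds can be approximated additively in polynomial time when $k$ is fixed and the evidence is not rare.

## A PRELIMINARIES

**Hard problems.** Let $w_1,\dots,w_N$ be positive integers with sum $W$. Partition asks for signs $\sigma_i=\pm1$ with $\sum_i\sigma_iw_i=0$. Subset Sum asks for a subset with a given sum $T\le W$. Both are NP-hard. Under ETH, neither can be solved in $2^{o(N)}$ times polynomial time. This follows from sparsification (Impagliazzo et al., 2001) and the textbook reductions from 3-SAT, which produce linearly many numbers.

**Real algebra.** Every first-order formula over the reals is equivalent to a Boolean combination of sign conditions on integer polynomials. For a fixed number of variables, it can be computed in time polynomial in the number, degrees and coefficient sizes of the input polynomials (Basu et al., 2006). We represent a real algebraic number by its minimal polynomial and an isolating interval. Polynomials are factored in polynomial time (Lenstra et al., 1982).

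**Heights.** Let $h$ be the absolute logarithmic Weil height, so $h(p/q)=\log\max(|p|,|q|)$ for a reduced fraction. We use three standard facts (Bombieri & Gubler, 2006, Chapter 1). In the first two, the integer polynomials come from a fixed finite list and $z$ is a tuple of algebraic numbers.

- **(a)** If $t=Q_1(z)/Q_2(z)$, where $Q_1,Q_2$ have degree at most one in each variable, then $h(t)\le\sum_ih(z_i)+O(1)$.
- **(b)** If $Q(t,z)=0$ and $Q(\cdot,z)$ is not identically zero, then $h(t)=O(1+\sum_ih(z_i))$.
- **(c)** If $t$ has degree $d$, the coefficients of its minimal polynomial have $O(d(h(t)+1))$ bits.

## B PROOFS OF THEOREMS 1 AND 2

For an atom such as $y$, the capital letter denotes $Y=2y-1\in\{-1,1\}$.

### B.1 Proof of Theorem 1

Given a Partition instance, put $a_i=4^{-i}w_i/W$ for $i\le N$, and $a_{N+1}=0$. Take the path $x=y_0\to y_1\to\dots\to y_{N+1}=y$ with $P(x)=1/2$. Give both rows of $y_i$ the interval
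$$\left[\tfrac38+\tfrac{a_i}2,\ \tfrac58+\tfrac{a_i}2\right]\subseteq\left[\tfrac14,\tfrac34\right],$$
and add the sentence $0\le P(y)\le1/2$.

Write $E[Y_i\mid Y_{i-1}]=\alpha_i+\beta_iY_{i-1}$. The row sentences say that both $\alpha_i+\beta_i$ and $\alpha_i-\beta_i$ are within $1/4$ of $a_i$. Equivalently,
$$|\alpha_i-a_i|+|\beta_i|\le\tfrac14. \tag{4}$$
Composing the steps gives $E[Y\mid X]=A+BX$, where
$$A=\sum_{i=1}^{N+1}\alpha_i\prod_{j>i}\beta_j,\qquad B=\prod_{j=1}^{N+1}\beta_j.$$
Since $E[X]=0$, the extra sentence says $A\le0$. Taking $\alpha_{N+1}=\beta_{N+1}=0$ shows consistency. In every model,
$$P(y\mid x)=\frac{1+A+B}2\le\eta:=\frac{1+4^{-N-1}}2,$$
with equality exactly when $A=0$ and $B=4^{-N-1}$.

Suppose equality holds. Then $|\beta_i|=1/4$ for all $i$, so (4) gives $\alpha_i=a_i$. With $\sigma_i=\prod_{j>i}\operatorname{sign}\beta_j$,
$$A=\frac{4^{-N-1}}W\sum_{i=1}^N\sigma_iw_i. \tag{5}$$
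Hence $A=0$ yields a partition.

Conversely, let $\sigma$ be a partition. Set $\alpha_i=a_i$ and $|\beta_i|=1/4$. Choose the signs of $\beta_{N+1},\dots,\beta_2$ in turn to produce $\sigma_N,\dots,\sigma_1$, and choose the sign of $\beta_1$ to make $B$ positive. By (5), this is a model attaining $\eta$.

The set of models is compact, so $\overline P(y\mid x)\ge\eta$ if and only if a partition exists. The instance has $N+2$ atoms and polynomial size. ∎

### B.2 Proof of Theorem 2

**Coins.** Let $d=\sum_{j=1}^Kd_j2^{j-1}$ with $d_j\in\{0,1\}$. Take a path $c_0\to\dots\to c_K$ with $P(c_j=1\mid c_{j-1})=(c_{j-1}+d_j)/2$. Then $P(c_K)=(d+P(c_0))/2^K$.

If $c_0$ is vacuous, $P(c_K)$ ranges over $[d/2^K,(d+1)/2^K]$. If $P(c_0)=0$, it equals $d/2^K$. All bounds used are $0$, $1/2$ or $1$.

**Construction.** Given a Partition instance, choose powers of two $D$, $1/\gamma$ and $H$, each of polynomial bit length, with
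$$D>2N,\qquad \gamma\le\frac{\varepsilon}{4W},\qquad H\ge\max\left(2W^2D,\ \frac W{\varepsilon\gamma}\right).$$
Create the following inputs, each coin on its own path:

- a root $y_0$ with $P(y_0)=1/2$;
- vacuous roots $s_1,\dots,s_{N+1}$;
- coins $r_1,\dots,r_N$, where $\rho_i=P(r_i)$ ranges over $[w_i/H,\ (w_i+1/D)/H]$;
- a coin $g$ with $P(g)=\gamma$.

Use deterministic rows to define
$$x_i=y_{i-1}\oplus s_i\ \ (i\le N+1),\qquad y_i=x_i\vee r_i\ \ (i\le N),\qquad e=\neg y\vee g,$$
where $y$ denotes $x_{N+1}$. Add the sentence $P(y)=1/2$. The structure is a polytree of in-degree two. The evidence is $y_0=e=1$.

Put $t_i=1-2P(s_i)\in[-1,1]$. Then
$$E[X_i\mid Y_{i-1}]=t_iY_{i-1},\qquad E[Y_i\mid X_i]=\rho_i+(1-\rho_i)X_i.$$
Therefore $E[Y\mid Y_0]=A+\lambda_0Y_0$, where
$$A=\sum_{i=1}^N\rho_i\lambda_i,\qquad \lambda_i=\prod_{j=i+1}^{N+1}t_j\prod_{j=i+1}^{N}(1-\rho_j).$$
The extra sentence says $A=0$. In every model, put $\delta=P(\neg y\mid y_0)=(1-\lambda_0)/2$. Then
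$$P(y\mid y_0,e)=\frac{\gamma(1-\delta)}{\delta+\gamma(1-\delta)}. \tag{6}$$
The denominator is at least $\gamma$, so the evidence has positive probability. Taking $t_{N+1}=0$ gives a model with $\delta=1/2$. Thus the LCN is consistent and its lower probability is at most $2\gamma\le\varepsilon$.

**If a partition $\sigma$ exists.** Put $S_i=w_i+\dots+w_N$, with $S_{N+1}=0$, and choose $\rho_i=w_i/(H-S_{i+1})$. This is allowed because
$$0\le H\rho_i-w_i\le\frac{W^2}{H-W}\le\frac{2W^2}H\le\frac1D.$$
The products telescope to $\prod_{j>i}(1-\rho_j)=(H-S_{i+1})/H$.

Choose $t_j=\pm1$ so that $\operatorname{sign}\lambda_i=\sigma_i$ for $i\ge1$ and $\lambda_0>0$. Then $A=\sum_i\sigma_iw_i/H=0$, so this is a model. It has $\delta=W/(2H)\le\varepsilon\gamma$. By (6), its posterior is at least $1-\delta/\gamma\ge1-\varepsilon$.

**If no partition exists.** Suppose some model has $\lambda_0\ge1-1/(2W)$. Since $|\lambda_0|\le|\lambda_i|\le1$,
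$$w_i-\frac{w_i}{2W}\le H\rho_i|\lambda_i|\le w_i+\frac1D.$$
With $\sigma_i=\operatorname{sign}\lambda_i$, it follows that
$$\Big|HA-\sum_i\sigma_iw_i\Big|\le\frac12+\frac ND<1.$$
As $A=0$, the integer $\sum_i\sigma_iw_i$ is zero, a contradiction. So every model has $\delta>1/(4W)$. By (6), its posterior is at most $\gamma/\delta\le\varepsilon$. ∎

## C PROOFS FOR MULTI-INTERVAL PROPAGATION

### C.1 Proof of Theorem 3

We first show that $m$ is the vector of marginals of a model if and only if
$$m_v\in J_v\quad\text{and}\quad(m_v,m_{\mathrm{pa}(v)})\in R_v\qquad\text{for all }v. \tag{7}$$

In a polytree, distinct parents of $v$ have disjoint sets of ancestors. They are therefore mutually independent in any Bayesian network on it, and $P(\pi)=\omega_\pi$. So the tables of a model witness (7).

Conversely, choose a witness table in (1) for every $v$ and form their product. By induction along a topological order, its marginals are $m$. It satisfies all sentences by (1) and the definition of $J_v$.

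Say that a constraint of (7) is *behind* a message if it lies on the sender's side of that edge. The constraint $J_x$ is located at $x$, and $R_v$ at $F_v$. Branches of a forest that meet at a node are otherwise disjoint. By induction, each message (2) or (3) is exactly the set of values of $m_x$ that extend to a solution of the constraints behind it. At $a$, this gives the theorem. ∎

### C.2 Proof of Lemma 1

By compactness and connectedness, $\{g(t):g\in\mathcal G\}$ is an interval $[L(t),U(t)]$. The function $L$ is concave, $U$ is convex, and both are continuous.

Suppose $\mathcal G$ contains no constant map. By connectedness, all slopes have the same sign, so $L$ and $U$ are monotone in the same direction. Each interval $[\alpha,\beta]$ of $M$ then pulls back to the interval $\{t:U(t)\ge\alpha,\ L(t)\le\beta\}$. This gives at most $\kappa$ intervals.

Suppose instead that $\mathcal G$ contains the constant $c$. If $c\in M$, the pull-back is $[0,1]$. Otherwise, let $(\alpha,\beta)$ be the component of $\mathbb R\setminus M$ containing $c$, possibly unbounded. Every $[L(t),U(t)]$ contains $c$, so it misses $M$ exactly when $L(t)>\alpha$ and $U(t)<\beta$. These $t$ form a convex, relatively open subset of $[0,1]$. Its complement consists of at most two closed intervals. ∎

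### C.3 Proof of Theorem 4

All constants may depend on the in-degree bound. For a message, let $j$ be the number of extra sentences behind it, and $\nu$ the encoding size of the part of $\mathcal L$ behind it. We prove the following invariant by induction, for a suitable constant $C\ge2$.

> The message is a union of at most $C^j$ closed intervals. Its endpoints have degree at most $C^j$ and height $O(C^j\nu)$. If all extra sentences are marginal, there are at most $2^j$ intervals, with rational endpoints of height $O(\nu)$.

The parts behind different incoming messages are disjoint. It thus suffices that counts and degrees multiply and heights add, apart from a local additive term in the height and one constant factor at each family with a non-marginal extra sentence. Empty incoming messages give empty outgoing ones, so assume none is empty. A *box* is a choice of one interval from each of several incoming messages.

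**Atoms.** Intersecting sets with $\kappa_1,\kappa_2,\dots$ intervals gives at most $\prod_i\kappa_i$ intervals and creates no new endpoints. The set $J_x$ is a single interval with endpoints from the input. The same applies to the final output.

**Plain families.** Call $F_v$ *plain* if $v$ has no non-marginal extra sentence. Then $R_v$ is given by $L_v\le m_v\le U_v$, where
$$L_v=\sum_\pi\omega_\pi\ell_{v,\pi},\qquad U_v=\sum_\pi\omega_\pi u_{v,\pi}.$$
Both are multilinear in the parents' marginals.

For the message to $v$, each box of parent marginals contributes the single interval $[\min L_v,\max U_v]$. Both extrema occur at corners of the box.

For the message to a parent $x$, fix a box for the other parents. As they range over the box and the rows range over their intervals, the maps $m_x\mapsto m_v$ form a compact connected set of affine maps. Let $M_{v\to F_v}$ have $\kappa$ intervals and $j_0$ extra sentences behind it. There are two cases.

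- If $j_0\ge1$, Lemma 1 gives at most $\max(\kappa,2)\le C^{j_0}$ intervals for this box. In the marginal case the bound is $2^{j_0}$.
- If $j_0=0$, then $M_{v\to F_v}=[0,1]$. Indeed, any value of $m_v$ extends by choosing arbitrary rows and computing the remaining marginals in topological order. The outgoing message is then $[0,1]$.

Taking the union over boxes proves the bound on the count.

For a fixed box, $m_x=t$ is compatible with an interval $[\alpha,\beta]$ of $M_{v\to F_v}$ exactly when
$$\max_cU_v(t,c)\ge\alpha\qquad\text{and}\qquad\min_cL_v(t,c)\le\beta,$$
where $c$ ranges over the corners. So each endpoint is $0$, $1$, or the solution of a nondegenerate linear equation $U_v(t,c)=\alpha$ or $L_v(t,c)=\beta$.

In both directions, then, an endpoint is a quotient of polynomials in the row bounds and in at most one endpoint of each incoming message. These polynomials have degree at most one in each variable. Degrees therefore multiply, and heights add by fact (a).

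**Other families.** Merge sentences with equivalent conditions $\psi$ by keeping the largest lower bound and the smallest upper bound. Only $O(1)$ remain. The compact set $R_v$ is then defined by one of finitely many first-order formulas, with the bounds as parameters. By quantifier elimination, each box contributes $O(1)$ closed intervals to (3).

Let $t^*$ be a right endpoint of one of these intervals, taken to be maximal. Left endpoints are symmetric. Choose a point $(t^*,z^*)\in R_v$ with $z^*$ in the box. Let $I$ be the set of coordinates at which $z^*$ is an endpoint of its interval. The other coordinates are interior, so $(t^*,z^*)$ is a local maximum of $t$ on
$$R_v\cap\{z_I=z_I^*\}.$$

The local maximum values of $t$ on this set are countable, since each is the maximum on a ball with rational centre and radius. They also form a semialgebraic set, so they are finite in number. This set of values is defined by one of finitely many formulas whose parameters are $z_I^*$ and the sentence bounds.

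After quantifier elimination, $t^*$ must therefore be a root of a nonzero polynomial $Q(\cdot,z_I^*,\text{bounds})$, with $Q$ from a fixed finite list. Otherwise the defining sign conditions would hold on a neighbourhood of $t^*$.

This polynomial involves at most one endpoint of each incoming message. So the degree of $t^*$ is at most a constant times the product of their degrees, and fact (b) bounds its height. The family carries an extra sentence, so a large enough $C$ absorbs these constant factors. This proves the invariant.

**Running time.** There are $O(|\mathcal L|)$ messages. Each family considers at most $C^k$ choices of incoming intervals. By fact (c), every endpoint has a representation of $2^{O(k)}|\mathcal L|$ bits for its minimal polynomial, and hence a polynomially larger isolating interval.

Each projection or comparison is a problem in $O(1)$ real variables, so it takes time polynomial in this size. Unions and intersections are formed by sorting and merging. The total is $2^{O(k)}|\mathcal L|^{O(1)}$.

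In the marginal case, all families are plain. There are at most $2^k$ choices per message, and all endpoints are rationals with $O(|\mathcal L|)$ bits. The total is then $2^k|\mathcal L|^{O(1)}$. ∎

### C.4 Proof of Corollary 1

Let $S$ be the connected set, and let $S^+$ consist of $S$ and the parents of its atoms. The families of $S$ and their atoms form a subtree of the factor graph. Run MIP towards this subtree. This confines each $m_x$, $x\in S^+$, to a union of intervals, with at most $C^k$ boxes in total.

The atoms of $S^+\setminus S$ lie in distinct components of the skeleton minus $S$, each joined to $S$ by a single edge pointing into $S$. So they are independent, and the distribution of $S^+$ is the product of their marginals and the tables of $S$.

By Appendix C.1, such a choice extends to a model exactly when its tables satisfy the sentences on $S$ and its marginals lie in one of the boxes. For each box, the posterior bounds are thus an optimization problem in $O(1)$ real variables. Quantifier elimination solves it in time $2^{O(k)}|\mathcal L|^{O(1)}$. ∎

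## D PROOF OF THEOREM 5

**Subset sums.** For $i\le N$, take vacuous roots $x_i,s_i$, the atom $z_i=x_i\oplus s_i$, and the extra sentence $P(z_i)=1$. By independence, this sentence reads
$$(2m_{x_i}-1)(1-2m_{s_i})=1.$$
So $m_{x_i}\in\{0,1\}$, and both values are possible.

Put $W_i=w_1+\dots+w_i$, and let $y_1$ denote $x_1$. For $i\ge2$, add an atom $y_i$ with
$$P(y_i=1\mid y_{i-1},x_i)=\frac{W_{i-1}y_{i-1}+w_ix_i}{W_i}.$$
This is a polytree of in-degree two. The possible values of $P(y_N)=\sum_iw_im_{x_i}/W$ are exactly the subset sums divided by $W$.

**A test.** To test an atom $c$ against a value $\tau\in[0,1]$, add a vacuous root $q$ and an atom $b$ with parents $q,c$. Set
$$P(b=1\mid q=1,c)=c,\qquad P(b=1\mid q=0,c)=\tau,$$
and add the extra sentence $P(b)=\tau$. Since $q$ and $c$ are independent, this sentence says
$$P(q)\,(P(c)-\tau)=0.$$
Consistency is preserved by taking $P(q)=0$. The answer for $q$ is $[0,1]$ if $\tau$ is a possible value of $P(c)$, and $[0,0]$ otherwise.

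**Part 1.** Take $N=k$ and $w_i=2^{i-1}$. There are exactly $2^k$ subset sums.

**Part 2.** Use the same weights with $N=k-1$, and test $y_N$. Enlarged messages contain the exact ones. So the enlarged message from $y_N$ to $F_b$ covers $2^N$ points with fewer than $2^N$ intervals. It therefore contains the midpoint $\tau$ of two consecutive points.

That message does not depend on the test value, so we may test against this $\tau$. The algorithm returns $[0,1]$ for $q$, and the exact answer is $[0,0]$.

**Part 3.** Given a Subset Sum instance, test $y_N$ against $T/W$. The answer is $[0,1]$ if the instance is solvable and $[0,0]$ otherwise. The LCN has polynomial size and $k=N+1$.

**One cycle.** In the chain of Appendix B.1, add the atom $c=x\wedge y$, which closes one cycle in the skeleton. Then $P(c)=P(y\mid x)/2$ can equal $\eta/2$ exactly when a partition exists. Testing $c$ against $\eta/2$ adds one more extra sentence, so $k=2$. ∎
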